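# Guaranteed Performance of Pose Filters on SE(3) without Known Landmarks: A Three-Halves Law under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a self-steered vehicle must travel to carry a prescribed pose error bound into unknown 3D space. The vehicle knows its initial pose but has no inertial reference vector and no known landmark. It takes steps of length at most one and recognizes its earlier positions only at short range. Every step and every relative pose measurement has an arbitrary error of size at most $\varepsilon$. The least number of steps in which a deterministic strategy can guarantee reaching distance $D$ with attitude error at most $\xi$ is shown to be

$$D+\varepsilon^{2}\xi^{-1/2}D^{3/2}$$

up to a factor $\exp(O(\sqrt{\ln D}))$. This holds for small $\varepsilon$, for $\xi$ between $\sqrt\varepsilon$ and a small absolute constant, and for $10\le D\le\exp(\varepsilon^{-1/100})$. The upper bound is attained by an explicit strategy that respects the error bound at every step. The lower bound allows unlimited memory and computation, and needs the error bound only at the last step.

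## I. Introduction

The pose of a rigid body consists of its attitude and its position. Integrating measured velocities makes the error in both grow without limit, so a pose filter must correct its estimate against something external. Nonlinear filters on $\mathbb{SO}(3)$ and $\mathbb{SE}(3)$ use vectors and landmarks whose inertial coordinates are known [1], [2]. Hashim, Brown and McIsaac [3] combined such a filter with the prescribed performance method of [4]. For noise-free measurements, they confined the error to bounds chosen by the user. Their guarantee requires known vectors and a known landmark at all times. The extension in [5] admits unknown landmarks but retains the known vectors.

When all known references are lost, the only remaining correction is a loop closure, that is, the recognition of a place visited before. Set-membership and moving horizon methods give error bounds for simultaneous localization and mapping (SLAM) along a given route [6]–[8]. Cramér–Rao bounds [9] and recovery thresholds on grids [10] describe what a given measurement graph allows under random noise. Without a compass or loop closures, a navigator cannot hold a straight course [11]. Active SLAM selects the motion so as to reduce uncertainty [12], and has been formulated rigorously as a stochastic control problem [13].

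These works do not determine the travel needed for a guaranteed error bound. The difficulty is circular. The vehicle needs large loops to keep its attitude, but it can close a large loop only by finding its old track while its own position is uncertain.

This paper resolves the question for bounded errors, finite sensing range and deterministic strategies. In the parameter range stated in the abstract, it gives the optimal powers of the distance, the noise level and the prescribed bound. For a fixed small attitude bound, dead reckoning reaches distance of order $\varepsilon^{-1}$. The optimal strategy reaches $\varepsilon^{-4}$ at almost linear cost, and beyond that distance the cost grows with exponent $3/2$.

Several known ideas are used. The strategy combines chain trilateration with teach-and-repeat backtracking [14] and a hierarchy resembling fractal space frames [15]. Its search pattern adapts baby-step giant-step search [16] and the recursion behind stable intersections of Cantor sets [17]. The lower bound uses the proof of the Lovász local lemma [18] and a cycle-space argument of Timár [19].

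Section II fixes notation, and Section III states the problem. Section IV constructs the strategy and its filter. Section V proves the lower bound, and Section VI concludes.

## II. Preliminaries of $\mathbb{SE}(3)$ and Pose Graphs

An element $\boldsymbol T=(R,P)\in\mathbb{SE}(3)$ acts on $\mathbb R^3$ by $p\mapsto Rp+P$. The standard basis is $e_1,e_2,e_3$. The rotation angle of $R$ is $\angle(R)\in[0,\pi]$, so the normalized distance used in [3] is $\|R\|_I=\sin^2(\angle(R)/2)$. Attitudes are compared by the distance $\angle(R^\top R')$. Write

$$(R,P)\approx_a(R',P')\quad\text{if}\quad \angle(R^\top R')\le a\ \text{ and }\ \|P-P'\|\le a .$$

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

Let $G$ be a finite connected graph with vertex set $V$, and let $F:V\to\mathbb R^3$. Put $\Delta F(x,y)=F(x)-F(y)$. The *size* of a path $\pi$ is $|\pi|_F=1+\operatorname{diam}F(\pi)$. Define $d_F(x,x)=0$ and

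$$d_F(x,y)=\min\{|\pi|_F:\ \pi\text{ joins }x\text{ to }y\},\qquad x\ne y. \tag{1}$$

This is a metric, and $\|\Delta F\|\le d_F$. Balls are closed and are subsets of $V$.

**Lemma 1.** If $F'-F$ is $a$-Lipschitz for $d_F$, then $(1-a)d_F\le d_{F'}\le(1+a)d_F$.

**Proof.** Any two vertices of a path $\pi$ are at $d_F$-distance at most $|\pi|_F$. Hence $|\pi|_{F'}$ and $|\pi|_F$ differ by at most $a|\pi|_F$. ∎

## III. Problem Formulation

### A. Pose Dynamics and Measurements

Let $\boldsymbol T_k=(R_k,P_k)$ be the pose at step $k$, with $\boldsymbol T_0=\mathbf I_4$. The vehicle issues a command $U_k\in\mathbb{SE}(3)$ whose translation has norm at most one, and

$$\boldsymbol T_k^{-1}\boldsymbol T_{k+1}\approx_\varepsilon U_k. \tag{2}$$

A *report* at step $k$ consists of an index $j<k$ and a relative pose

$$Y_{kj}\approx_\varepsilon\boldsymbol T_k^{-1}\boldsymbol T_j. \tag{3}$$

It models a pose reconstructed from unmapped features seen at both steps.

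**Assumption 1 (Finite range).** The report for $(k,j)$ is delivered whenever $\|P_k-P_j\|\le1$, and never when $\|P_k-P_j\|>2$. At intermediate distances either outcome may occur.

A realization is *admissible* if it satisfies (2), (3) and Assumption 1. The errors may contain biases and may be correlated in any way.

A *strategy* is a deterministic causal rule that selects the commands, the estimates $\hat{\boldsymbol T}_k=(\hat R_k,\hat P_k)$ and a stopping step. It may use the whole history, including the absence of reports.

### B. Prescribed Performance

Let $\tilde R_k=\hat R_kR_k^\top$. Since the initial pose is known, the performance bounds are taken to be constant:

$$\angle(\tilde R_k)\le\xi,\qquad\|\hat P_k-P_k\|\le\xi D. \tag{4}$$

Define $\tau^*(D,\xi,\varepsilon)$ as the least $\tau$ for which some strategy, in every admissible realization, satisfies (4) at every step and stops at a step $k\le\tau$ with $\|P_k\|\ge D$.

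**Remark 1.** Some upper limit on $D$ is unavoidable, by the logarithmic spiral of John [20]. Let $Q(p)$ rotate about a fixed axis by $c\varepsilon\ln(1+\|p\|)$. The map $p\mapsto Q(p)p$ and its inverse have derivatives within $O(c\varepsilon)$ of rotations. It therefore carries a noise-free run, with reports up to range $3/2$, to an admissible run with the same data. Thus $\xi\ge c\varepsilon\ln D$ is necessary.

## IV. Self-Steered Pose Filter with Prescribed Performance

Throughout this section $D\ge10$ and $L=\ln D\le\varepsilon^{-1/100}$. For a large absolute constant $A$, put

$$s=AL\varepsilon,\qquad n=\big\lceil AL\min\{e^{\sqrt L},\varepsilon^{-1/10}\}\big\rceil,\qquad\beta=ALns. \tag{5}$$

Until Theorem 1, the constants $C$ do not depend on $A$. After $A$ is fixed, $\varepsilon$ is taken small. Then

$$L^2\beta\le\varepsilon^{4/5},\qquad L\beta^2\le\varepsilon. \tag{6}$$

### A. Steps and Backtracking

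The vehicle grows a tree of visited poses, called *nodes*. Suppose it is at or near node $j$ and holds a report $Y$ of that node, with $Y=\mathbf I_4$ if the node has just been created.

- To create a child with nominal increment $U$, whose translation has norm at most $1/2$, it commands $YU$. By (2) and (3), $\boldsymbol T_j^{-1}\boldsymbol T_{\rm child}\approx_{C\varepsilon}U$.
- To return to the parent of $j$, it commands $YU^{-1}$, where $U$ is now the increment that created $j$. It lands within $C\varepsilon$ of the parent's pose and receives a report of the parent.

Each command is based on a new report, so backtracking errors do not accumulate. Every excursion below ends by backtracking to its starting node. The total number of steps is at most twice the number of nodes.

The basic procedure is $\mathrm{Move}(v)$, for $\|v\|\ge1/10$. It leads from a node $(R,P)$ to a new node $(R',P')$ and returns a length $\lambda$. A call is *accurate* if

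$$\|P'-P-Rv\|\le\beta\|v\|, \tag{7}$$

$$\big|\lambda-\|P'-P\|\big|\le s\|v\|, \tag{8}$$

$$\angle(R^\top R')\le40\beta. \tag{9}$$

Lengths are thus known more precisely than directions. The next two subsections build a long move from shorter ones.

### B. Guaranteed Loop Closure

For $0<r\le D$, let $r_0=r$ and $r_{i+1}=(1+1/L)r_i/4$. Let $I$ be the first index with $r_I\le1/2$. Then $I\le CL$, and $4^ir_i\le Cr$ for $i\le I$.

A *marker net* of radius $r$ is an excursion with $I$ levels. From each net node of depth $i<I$, the vehicle performs $\mathrm{Move}(r_iu/4)$ for each of the eight vectors $u\in\{-1,1\}^3$. The endpoints are the net nodes of depth $i+1$. A *search net* is defined in the same way with $\mathrm{Move}(r_iu/2)$. The nodes of depth $I$ are the *leaves*.

**Proposition 1.** Let a marker net of radius $r$ be laid at node $x$. Let a search net of radius $r$ be flown from a node $y$ created afterwards. Suppose that all calls are accurate and that, in some coordinates, both attitudes are within $C\beta$ of $\mathbf I_3$ and $\|P_x-P_y\|_\infty\le r$. Then some search leaf reports a marker leaf. Any such report determines $P_x-P_y$ with error at most $C(L\beta r+\varepsilon)$.

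**Proof.** By (9), every net node has attitude within $CL\beta$ of $\mathbf I_3$. Each displacement at depth $i$ therefore differs from its nominal vector by at most $CL\beta r_i\le r_i/(8L)$.

Suppose that a marker node and a search node of depth $i$ differ by at most $r_i$ in each coordinate. Every number in $[-r_i,r_i]$ lies within $r_i/4$ of one of the four numbers $\pm r_i/2\pm r_i/4$. Hence suitable children differ by at most $r_i/4+r_i/(4L)=r_{i+1}$ in each coordinate. By induction, two leaves are within $\sqrt3/2<1$ of each other, and a report is delivered.

Given a report between leaves, add its translation to the nominal offset of the search leaf, and subtract the nominal offset of the marker leaf. The offsets contribute an error $CL\beta r$. The leaves are within $Cr$ of each other, so the report contributes at most $C(L\beta r+\varepsilon)$. ∎

### C. Attitude Transfer by Trilateration

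The procedure $\mathrm{Traverse}(N,h)$, for $N\ge2$ and $1\le h\le D/2$, advances along $e_1$. Take its starting pose to be $\mathbf I_4$.

It lays triangles of *stations* for $i=0,\dots,N$, with nominal positions $ihe_1+\{0,he_2,he_3\}$. The first station of triangle $i$ is a node $z_i$, with $z_0$ the starting node. The other two are reached from $z_i$ by the excursions $\mathrm{Move}(he_2)$ and $\mathrm{Move}(he_3)$.

Let $\Phi_i\in\mathbb{SE}(3)$ be the true frame of triangle $i$. Its origin is at $z_i$, and its second and third axes come from Gram–Schmidt applied to the two sides at $z_i$. The vehicle maintains estimates $\hat\Phi_i=(\hat Q_i,\hat X_i)$, starting from $\hat\Phi_0=\mathbf I_4$, by the following rules.

1. **Ranging.** At each new station, lay a marker net of radius $r=C_0\beta h$, where $C_0$ is a large absolute constant. Then measure the distance to each earlier station of the same and the preceding triangle. To do so, call $\mathrm{Move}(v)$ with $v$ the nominal difference of the two stations, and fly a search net. The measured distance is $\lambda+v^\top\hat o/\|v\|$, where $\hat o$ is the offset found by Proposition 1.

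2. **Frame update.** Compute $\Phi_i^{-1}\Phi_{i+1}$ from the measured distances by trilateration. Multiply $\hat\Phi_i$ on the right by the result to obtain $\hat\Phi_{i+1}$.

3. **First leg.** Reach $z_1$ from $z_0$ by $\mathrm{Move}(he_1)$. Once $\hat\Phi_1$ is known, multiply $\hat\Phi_0$ and $\hat\Phi_1$ on the left by the smallest rotation that puts $\hat X_1$ on the positive $e_1$-axis.

4. **Correction.** At $z_i$, $i\ge1$, take one step with increment $(\hat Q_i^\top,0)$. If $i<N$, reach $z_{i+1}$ by $\mathrm{Move}((i+1)he_1-\hat X_i)$. If $i=N$, stop.

Rule 3 makes the direction error accumulate additively over the levels of the recursion.

**Proposition 2.** Suppose that all inner calls are accurate, and that the first leg satisfies (7) with some $b\le\beta$ in place of $\beta$. Then the following statements hold.

(i) The commanded vector of each leg is within $C\beta h$ of $he_1$, and its true displacement is within $C(\beta+Ns)h$ of $he_1$.

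(ii) Each inner call starts with attitude error at most $C(L\beta+Ns)$ and position error at most $C(L\beta+Ns)Nh$, relative to its nominal pose.

(iii) The final pose $(R',P')$ satisfies

$$\angle(R')\le33\beta+CNs,\qquad\|P'-Nhe_1\|\le\Big(b+CNs+\frac{C\beta}N\Big)Nh. \tag{10}$$

**Proof.** By (7), the attitude at $z_i$ is within $10\beta$ of the rotation of $\Phi_i$. Put $E_i=\Phi_i\hat\Phi_i^{-1}$, and study the passage from triangle $i$ to triangle $i+1$ in the coordinates given by $E_i^{-1}$. The induction hypothesis is that $\hat Q_i$ is within $C\beta$ of $\mathbf I_3$ and $\hat X_i$ is within $C\beta h$ of $ihe_1$.

In these coordinates the leg starts within $C\varepsilon$ of $\hat X_i$, with attitude within $11\beta$ of $\mathbf I_3$. Its commanded vector has length at most $2h$. By (7) and (9), the three new stations have attitude errors at most $C\beta$ and position errors at most $C\beta h$. Because of the correction, these constants do not depend on those in the induction hypothesis.

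Each ranging move therefore ends within $C\beta h$ of its target, and Proposition 1 applies if $C_0$ is large. Let $q$ be the true displacement of that move and $o$ the remaining offset. Since $q=v+O(\beta h)$ and $o=O(\beta h)$,

$$\|q+o\|=\|q\|+v^\top o/\|v\|+O(\beta^2h).$$

By (6), (8) and $h\ge1$, each distance is measured with error at most $Csh$.

After scaling by $h$, trilateration is a smooth function of the distances near the nominal configuration. Indeed, the three old sides determine triangle $i$ in its own frame. The $e_2$ and $e_3$ coordinates of a new station solve a nonsingular linear system in the squared distances. Its $e_1$ coordinate is the positive square root of a number near one.

It follows that $\hat\Phi_{i+1}$ and $E_i^{-1}\Phi_{i+1}$ differ by at most $Cs$ in attitude and $Csh$ in position. Since $Cs\le\beta/2$ for large $A$, the induction closes. The adjustment in Rule 3 has angle at most $12\beta$ and preserves these conclusions.

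The rotations of $E_{i+1}$ and $E_i$ thus differ by at most $Cs$, and the two maps send $\hat X_{i+1}$ to points within $Csh$ of each other. Summing over the legs shows that the rotations of $E_i$ and $E_0$ differ by at most $Cis$, and that

$$\|E_i\hat X_i-E_0\hat X_i\|\le Ci^2sh .$$

After Rule 3, $E_0$ is a rotation about the origin by at most $22\beta$. Together with the bounds on net nodes in Proposition 1, this gives (i), (ii) and the first part of (10).

Finally, $E_0e_1$ is within $Cs$ of the true direction of the first leg, and that direction is within $b+\beta^2$ of $e_1$. Since $P'=E_N\hat X_N+O(\varepsilon)$ and $\hat X_N=Nhe_1+O(\beta h)$, the second part of (10) follows. ∎

### D. Recursion and Performance

Define $\mathrm{Move}(v)$ as follows.

- If $\|v\|\le n$, take $\lceil2\|v\|\rceil$ equal straight steps and return $\lambda=\|v\|$.
- If $\|v\|>n$, choose body axes with $e_1$ along $v$ and run $\mathrm{Traverse}(n,\|v\|/n)$. Return the sum of the lengths returned by its $n$ legs.

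**Lemma 2.** Every call with $1/10\le\|v\|\le D$ is accurate. For $\ell\ge\max\{\|v\|,1/2\}$, it creates at most $8\ell^p+(\beta\ell)^{3/2}$ nodes, where $p=1+C_1/\ln n\le5/4$ and $C_1$ is an absolute constant.

**Proof.** It is shown by induction on $k\le\lceil L\rceil$ that calls with $\|v\|\le e^k$ satisfy (9), and satisfy (7) and (8) with the right sides multiplied by $(k+1)/(2L)\le1$.

For a straight move, the attitude error and the relative displacement error are at most $Cn\varepsilon$. The relative length error is at most $C(\varepsilon+n^2\varepsilon^2)\le C\varepsilon$. These bounds suffice for large $A$.

For a longer move, all inner calls have length between $1/10$ and $2\|v\|/n\le\|v\|/e$. Since $ns=\beta/(AL)$, the first part of (10) gives (9). The second part increases the relative displacement error by at most $Cns+C\beta/n\le\beta/(2L)$.

By Proposition 2(i), the legs are parallel up to an angle $C\beta$. The sum of their lengths therefore differs from the length of their sum by at most $C\beta^2\|v\|$. The correction steps add at most $Cn\varepsilon\le C\varepsilon\|v\|$. Hence the relative length error increases by at most $C(\varepsilon+\beta^2+s\beta)\le s/(2L)$. This proves accuracy.

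The node count is immediate for straight moves. Assume it for all inner calls. Since $8^i\le C(r/r_i)^{3/2}$, a net creates at most

$$\sum_{i<I}8^{i+1}\big(8r_i^p+(\beta r_i)^{3/2}\big)\le Cr^{3/2}\Big(\sum_{i<I}r_i^{p-3/2}+L\beta^{3/2}\Big)\le Cr^{3/2}$$

nodes. Each triangle needs a bounded number of moves and nets. Thus $\mathrm{Traverse}(N,h)$ creates at most

$$CN\big(h^p+(\beta h)^{3/2}\big) \tag{11}$$

nodes. For $N=n$ and $h\le\ell/n$, this is at most $Ce^{-C_1}\ell^p+Cn^{-1/2}(\beta\ell)^{3/2}$. Choosing $C_1$ large, and then $A$ large, completes the induction. ∎

The filter outputs $\hat R_k=\mathbf I_3$ and takes $\hat P_k$ to be the nominal position of the current node. This position is the sum of the nominal offsets in the calls that were active when the node was created. The measurements act through Rule 4, which steers the true pose toward this estimate.

**Theorem 1.** There is an absolute constant $\varepsilon_0>0$ with the following property. Consider (2) and (3) under Assumption 1. Let $\varepsilon\le\varepsilon_0$, $\sqrt\varepsilon\le\xi\le1$ and $10\le D\le\exp(\varepsilon^{-1/100})$. Then

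$$\tau^*(D,\xi,\varepsilon)\le\big(D+\varepsilon^2\xi^{-1/2}D^{3/2}\big)\,e^{C\sqrt{\ln D}}. \tag{12}$$

**Proof.** Run $\mathrm{Traverse}(N,2D/N)$ with $N=\min\{\lfloor c\xi/s\rfloor,\lfloor D\rfloor\}\ge4$.

Every node lies in a nest of at most $2L$ active calls of $\mathrm{Move}$, whose lengths decrease geometrically. Apply Proposition 2 along this nest. The attitude error is at most $C(Ns+L^2\beta)$, and the position error is at most $C(Ns+L^2\beta)D$. Backtracking adds $C\varepsilon$. For small $c$ and $\varepsilon$, (4) therefore holds at every step. The final distance is at least $2D-\xi D\ge D$.

By (11), the number of steps is at most

$$C\big(D^p+\beta^{3/2}N^{-1/2}D^{3/2}\big).$$

If $N=\lfloor D\rfloor$, the second term is at most $CD$. Otherwise (5) bounds it by $e^{C\sqrt L}\varepsilon^2\xi^{-1/2}D^{3/2}$.

For the first term, suppose that $e^{\sqrt L}\le\varepsilon^{-1/10}$. Then $\ln n\ge\sqrt L$, so $D^p\le De^{C\sqrt L}$. In the remaining case $D\ge\varepsilon^{-8}$ for small $\varepsilon$, so $D^p\le D^{5/4}\le\varepsilon^2D^{3/2}$. ∎

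## V. Fundamental Limit of Guaranteed Performance

This section constructs data that defeat every short strategy. The construction keeps a candidate map and deforms it repeatedly, so that loops fail to close unless the vehicle has searched densely. The main issue is to keep the sum of all deformations within the noise bound.

### A. Deformations of Pose Graphs

All graphs below have at most $\nu$ vertices, where $\nu\ge3$. Put $\Lambda=\ln\nu$. For $0<\kappa\le1/10$, let $\sigma=c_1\kappa/\Lambda$, where $c_1$ is a small absolute constant.

Call a pair $x\ne y$, with $r=d_F(x,y)$, *sparse for $F$* if each of the $d_F$-balls of radius $2r$ about $x$ and $y$ has at most $(\sigma r)^{3/2}$ vertices.

**Lemma 3.** If $d_F\le5\nu$, there is a map $F'$ such that $F'-F$ is $\kappa$-Lipschitz for $d_F$, and $\|\Delta F'(x,y)\|>5$ for every pair that is sparse for $F$.

**Proof.** See Appendix A.

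**Lemma 4.** Let $m'\le m$ be metrics on $V$, with $m'\ge1$ on distinct vertices. Call $z$ *stable* if

$$|B_{m'}(z,\rho)|\le\tfrac32|B_m(z,\rho)|\quad\text{for all }\rho=(1+1/\Lambda)^i,\ i=0,1,\dots \tag{13}$$

Then $m(x,y)\le C\Lambda\,m'(x,y)$ for all stable $x$ and $y$.

**Proof.** See Appendix B.

### B. Construction of the Measurements

Fix a strategy and run it for at most $\nu-1$ steps. After round $t$ there are a connected graph $G_t$ on $V_t=\{0,\dots,t\}$, a metric $m_t$, a reference map $b_t$ and a candidate map $f_{t+1}$, with these properties:

(a) $f_{t+1}-b_t$ is $2\kappa$-Lipschitz for $m_t$;

(b) nonadjacent vertices are more than $5$ apart under $f_{t+1}$.

Initially $b_0(0)=f_1(0)=0$ and $R_0=\mathbf I_3$. Round $t\ge1$ has five parts.

1. **Respond.** Let the command be $(S,v)$, and put $R_t=R_{t-1}S$. Add vertex $t$ and the *motion edge* $(t-1,t)$. Extend $f_t$ and $b_{t-1}$ to $t$ by adding $R_{t-1}v$ to their values at $t-1$. Report exactly those $j$ with $\|\Delta f_t(t,j)\|\le3/2$, using the exact relative poses of $(R_j,f_t(j))$.

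2. **Add edges.** Call a pair with $r=d_{f_t}(x,y)$ *crowded* if the ball of radius $8r$ about $x$ or $y$ has more than $(\sigma r/2)^{3/2}$ vertices. While some nonadjacent pair is crowded, join it and recompute $d_{f_t}$. Call the resulting graph $G_t$ and its metric $d_t$. These edges are not shown to the strategy.

3. **Update the metric.** Let $m_t$ be the largest metric on $V_t$ with $m_t\le d_k$ on $V_k$ for all $k\le t$. It is at least one on distinct vertices. Extend $m_{t-1}$ by $m_{t-1}(t,z)=m_{t-1}(t-1,z)+2$ for $z\ne t$. Then $m_t\le m_{t-1}\le2\nu$.

4. **Update the reference.** The map $u=f_t-b_{t-1}$ is $2\kappa$-Lipschitz for $m_{t-1}$. Apply Lemma 4 with $(m,m')=(m_{t-1},m_t)$. On the stable vertices, $u$ is then $C\Lambda\kappa$-Lipschitz for $m_t$. A real Lipschitz function on a subset of a metric space extends with the same constant [21]. Extend each coordinate from the stable vertices to obtain $u'$ on $V_t$, taking $u'=0$ if there are none. Set $b_t=f_t-u'$.

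5. **Separate.** Obtain $f_{t+1}$ by applying Lemma 3 to $b_t$ on $G_t$.

**Proposition 3.** There is $\eta=C\Lambda^4\kappa\ge\kappa$ such that, if $\eta\le1/100$, every round preserves (a) and (b). Moreover, for $k\le t$ and $x,y\in V_k$,

$$\|\Delta(F-f_k)(x,y)\|\le\eta\,m_k(x,y),\qquad F\in\{b_t,f_{t+1}\}, \tag{14}$$

and $(1-\eta)d_t\le d_{b_t}\le(1+\eta)d_t\le2m_t$.

**Proof.** Assume the result before round $t$. Applying (14) to the vertices of a path in $G_k$ gives $d_t\le(1+\eta)d_k$ on $V_k$. By the maximality of $m_t$,

$$m_t\le d_t\le(1+\eta)m_t .$$

Since $b_t-f_t=-u'$, Lemma 1 gives the stated bounds on $d_{b_t}$. Lemma 3 therefore applies and gives (a).

No nonadjacent pair of $G_t$ is crowded. Comparing the two definitions shows that

$$\text{if }d_t/2\le d_F\le2d_t,\text{ then every nonadjacent pair is sparse for }F. \tag{15}$$

This gives (b).

It remains to prove (14). For a fixed vertex $z$ and radius $\rho$, the number $|B_{m_t}(z,\rho)|$ never decreases with $t$ and never exceeds $\nu$. It can grow by a factor $3/2$ at most $C\Lambda$ times. Only the $C\Lambda^2$ radii below $2\nu$ matter in (13). Hence each vertex is unstable in at most $C\Lambda^3$ rounds.

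In any round after round $k$, the reference changes by $u-u'$. This difference vanishes at stable vertices and is $C\Lambda\kappa$-Lipschitz for $m_k$ on $V_k$. Thus the reference difference between $x$ and $y$ changes in at most $C\Lambda^3$ rounds, each time by at most $C\Lambda\kappa\,m_k(x,y)$. The maps $b_k-f_k$ and $f_{t+1}-b_t$ each contribute at most one more such term. ∎

Choose $\kappa$ so that $\eta=\varepsilon/100$. Then

$$\sigma=c\,\varepsilon/\Lambda^5. \tag{16}$$

**Proposition 4.** Write $b=b_t$ and $d=d_b$. Let $b':V_t\to\mathbb R^3$ and $Q_x\in\mathbb{SO}(3)$ be given, with $Q_0=\mathbf I_3$. Suppose that $b'-b$ is $1/20$-Lipschitz for $d$, and that whenever $d(x,y)\le5$,

$$\|\Delta b'(x,y)-Q_x\Delta b(x,y)\|\le\varepsilon/2,\qquad\angle(Q_x^\top Q_y)\le\varepsilon. \tag{17}$$

Then the data up to step $t$ arise from an admissible realization with attitudes $Q_kR_k$ and with $\|P_t\|\le1.1\,d(0,t)$.

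**Proof.** Apply Lemma 3 to $b'$ to obtain $F$, and put $P_k=F(k)-F(0)$. The map $F-b$ is $1/10$-Lipschitz for $d$, which gives the bound on $\|P_t\|$. By Lemma 1 and (15), nonadjacent vertices are more than $5$ apart under $F$.

Suppose that $(k,j)$ was reported. Then $\|\Delta f_k(k-1,j)\|\le5/2$, so by (b) the vertex $j$ equals $k-1$ or is adjacent to it. The pair $(k,j)$ is therefore crowded and is an edge of $G_k$. Hence $m_k(k,j)\le5/2$ and $d(k,j)\le5$.

By (14) and (17), the relative poses of this pair, in both orders, differ from those used in round $k$ by at most $\varepsilon$. This gives (3) and $\|P_k-P_j\|\le2$. It also gives (2), because consecutive steps are always reported.

Suppose that $(k,j)$ was not reported but became an edge in round $i\ge k$. Then $\|\Delta f_i(k,j)\|>3/2$, by part 1 if $i=k$ and by (b) if $i>k$. Since $m_i(k,j)\le1+\|\Delta f_i(k,j)\|$, (14) gives $\|\Delta b(k,j)\|>1.4$. Therefore

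$$\|P_k-P_j\|\ge\|\Delta b(k,j)\|-0.1\big(1+\|\Delta b(k,j)\|\big)>1 .$$

Thus every missing report is permitted by Assumption 1. ∎

### C. Lower Bound

**Theorem 2.** There is an absolute constant $\xi_0>0$ with the following property. Consider (2) and (3) under Assumption 1, with $D\ge10$ and $0<\varepsilon\le\xi\le\xi_0$. Suppose that a strategy, in every admissible realization, stops at a step $t\le\tau$ with $\|P_t\|\ge D$ and $\angle(\tilde R_t)\le\xi$. Then

$$\tau\ge c\Big(D+\frac{\varepsilon^2\xi^{-1/2}D^{3/2}}{(\ln D)^{8}}\Big). \tag{18}$$

**Proof.** Clearly $\tau\ge D/2$, and one may assume $\tau\le D^2$. Run the construction with $\nu=\tau+1$. Proposition 4, with $b'=b$ and $Q_x=\mathbf I_3$, shows that the data are admissible at every step. The strategy therefore stops at some $t\le\tau$.

Let $b=b_t$, $d=d_b$ and $H(z)=d(0,z)$. Then $H(t)\ge0.9D$. For a large absolute constant $C_2$, put

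$$J=\lceil C_2\xi/\varepsilon\rceil,\qquad w=\frac D{80J},\qquad M=\nu\,(32/\sigma)^{3/2}.$$

It suffices to prove

$$M>D\sqrt w/168, \tag{19}$$

because (18) then follows from (16) and $\Lambda\le3\ln D$. If $w<5$, (19) is immediate. Suppose that $w\ge5$ and that (19) fails.

*Step 1: Cycles lie in dense balls.* Each edge added in part 2 closes a cycle with a path of size $r$, where $r$ is the distance between its endpoints at that moment. These cycles generate the cycle space of $G_t$ over $\mathbb F_2$, since each motion edge is pendant when it is added.

Each generating cycle lies in the ball that made its pair crowded. Since $d\le2m_t\le2d_k$ on $V_k$, the cycle lies in a $d$-ball of radius $\rho=16r$ with more than $(\sigma\rho/32)^{3/2}$ vertices.

From these balls, select disjoint ones $B(x_i,\rho_i)$ greedily in order of decreasing radius. Every generating cycle lies in some $B(x_i,3\rho_i)$, and disjointness gives

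$$\sum_i\rho_i^{3/2}\le M. \tag{20}$$

*Step 2: Many cuts are narrow.* For $0<a<D/2$, let $K(a)$ be the component containing $t$ of the subgraph induced on $\{H>a\}$. Its complement is connected, because $\{H\le a\}$ is connected and every other component of $\{H>a\}$ is adjacent to it. Let $S(a)$ be the set of endpoints of the edges leaving $K(a)$. Each such edge has one endpoint on each side of level $a$.

If this cut has a single edge, that edge lies on no cycle. It is then a motion edge, and $\operatorname{diam}_dS(a)\le4$.

Otherwise, split the cut into any two nonempty classes. Both sides of the cut are connected, so some cycle uses exactly one edge of each class. Some generating cycle therefore uses an odd number of edges of the first class. Every cycle crosses a cut an even number of times, so this cycle also uses an edge of the second class.

It follows that $S(a)$ is covered by a family of balls $B(x_i,3\rho_i)$ that is connected under intersection, and each of these balls meets both sides of level $a$. Hence

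$$\operatorname{diam}_dS(a)\le\max\Big\{4,\ 6\sum_{i:\,|H(x_i)-a|\le3\rho_i}\rho_i\Big\}.$$

By (20), the balls with $\rho_i>w$ enter this sum on a set of levels of measure at most $6M/\sqrt w$. The other balls satisfy $\sum\rho_i^2\le M\sqrt w$. By Markov's inequality, they make the bound exceed $w$ on a set of measure at most $36M/\sqrt w$.

Since (19) fails, the levels with $\operatorname{diam}_dS(a)\le w$ have measure at least $D/4$. Choose such levels $a_1<\dots<a_J$ with gaps at least $10w$, and choose $y_j\in S(a_j)$. Note that $|H(y_j)-a_j|\le w$.

*Step 3: The map bends at the narrow cuts.* Define

$$\theta_j(z)=\min\{1,\ d(z,V_t\setminus K(a_j))/w\}.$$

If $0<\theta_j(z)<1$, then a path of size less than $w$ from $z$ crosses the cut, so $d(z,y_j)\le2w$. The sets $K(a_j)$ are nested and the levels are $10w$ apart. Hence $\theta(z)=(\theta_1(z),\dots,\theta_J(z))$ has the form $(1,\dots,1,\vartheta,0,\dots,0)$. All entries equal zero at vertex $0$ and equal one at vertex $t$.

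Put $\alpha=3\xi/J$. Let $Z_j(\vartheta)$ be the rotation by $\alpha\vartheta$ about the line through $b(y_j)$ parallel to $e_3$. Set

$$g_z=Z_1(\theta_1(z))\cdots Z_J(\theta_J(z)),\qquad b'(z)=g_zb(z),$$

and let $Q_z$ be the rotation part of $g_z$.

Fix $x$ and $y$, and write $r=d(x,y)$ and $\Theta=\sum_j|\theta_j(x)-\theta_j(y)|$. If $\theta_j(x)\ne\theta_j(y)$, then either one value is fractional or every path from $x$ to $y$ crosses the $j$th cut. In both cases $y_j$ is within $d$-distance $r+2w$ of both $x$ and $y$. There are at most $C(1+r/w)$ such indices, and each contributes at most $\min\{1,r/w\}$. Thus

$$\Theta\le\min\{J,\,Cr/w\}.$$

The vectors $\theta(z)$ are totally ordered, so suppose that $\theta(y)\le\theta(x)$. Pass from $g_y$ to $g_x$ by raising the entries in increasing order of $j$. When entry $j$ is raised, all later factors are the identity. Hence $\|g_xb(y)-g_yb(y)\|\le\alpha\Theta(r+2w)$. For either order of the pair, it follows that

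$$\|\Delta b'(x,y)-Q_x\Delta b(x,y)\|\le C\alpha\Theta(r+w),\qquad\angle(Q_x^\top Q_y)\le\alpha\Theta. \tag{21}$$

For $r\le5$, both bounds are at most $C\alpha$, so (17) holds if $C_2$ is large. For general $r$, the first bound is at most $C\xi r$, and $\angle(Q_x)\le3\xi$. Thus $b'-b$ is $1/20$-Lipschitz if $\xi_0$ is small.

Proposition 4 now gives two admissible realizations with the same data, whose final attitudes are $R_t$ and $Q_tR_t$. These attitudes are $3\xi$ apart, so no estimate is within $\xi$ of both. This contradiction proves (19). ∎

**Corollary 1.** Fix $0<\xi\le\xi_0$ and $a>0$. Under Assumption 1, Theorems 1 and 2 give

$$\lim_{\varepsilon\to0}\frac{\ln\tau^*(\varepsilon^{-a},\xi,\varepsilon)}{\ln(1/\varepsilon)}=\max\Big\{a,\ \frac{3a}2-2\Big\}.$$

The two expressions agree at $a=4$.

## VI. Conclusion

Under bounded errors and finite sensing range, a prescribed pose bound can be kept without any known vector or landmark. For small $\varepsilon$, $\sqrt\varepsilon\le\xi\le\xi_0$ and $10\le D\le\exp(\varepsilon^{-1/100})$, the optimal number of steps is $D+\varepsilon^2\xi^{-1/2}D^{3/2}$ up to a subpolynomial factor.

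Up to that factor, the second term has a simple interpretation. The vehicle needs $\xi/\varepsilon$ loops of size $w=\varepsilon D/\xi$. Each loop must be closed against a position uncertainty $\varepsilon w$, which costs $(\varepsilon w)^{3/2}$ steps.

The results concern deterministic strategies and worst-case errors, and the constants have not been optimized. Random noise, limited memory and the removal of the subpolynomial gap are not treated here.

## Appendix A: Proof of Lemma 3

Let $\gamma=c\kappa/\Lambda$, $K=\lceil\log_2(5\nu)\rceil$ and $\psi(v)=\min\{1,\max\{0,3-\|v\|\}\}$.

For $0\le k\le K$ and $q\in2^k\mathbb Z^3$, consider the subgraph induced on $\{z:\|F(z)-q\|\le5\cdot2^k\}$. Give each of its components an independent random vector, uniform in the ball of radius $\gamma2^k$ about the origin. Let $\zeta_{k,q}(z)$ be the vector of the component containing $z$, or zero if there is none. Put $F_{-1}=F$ and

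$$F_k(z)=F_{k-1}(z)+\sum_q\psi\big(2^{-k}(F_{k-1}(z)-q)\big)\,\zeta_{k,q}(z).$$

Only boundedly many terms are nonzero, so $\|F_k(z)-F(z)\|\le C\gamma2^k$. The value $F_k(z)$ depends only on the vectors of components that contain $z$ and have scale index at most $k$.

*Lipschitz bound.* A pair $x\ne y$ has *level* $j$ if $2^{j-1}<d_F(x,y)\le2^j$. The stages before $j$ change the difference between its positions by at most $C\gamma2^j$.

Let $k\ge j$, and suppose that the cutoff at $q$ is nonzero for $x$ or $y$. An optimal path between them then lies within $5\cdot2^k$ of $q$ under $F$, so $\zeta_{k,q}(x)=\zeta_{k,q}(y)$. Therefore

$$\|\Delta(F_k-F_{k-1})(x,y)\|\le C\gamma\|\Delta F_{k-1}(x,y)\| .$$

For small $c$, it follows that $F_K-F$ is $\kappa$-Lipschitz for $d_F$, and that $\|\Delta F_K(x,y)\|\ge\frac12\|\Delta F_{j-1}(x,y)\|$. It remains to avoid, for all sparse pairs simultaneously, the events

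$$\mathcal E_{xy}=\{\|\Delta F_{j-1}(x,y)\|\le10\}.$$

*Probability of one event.* A sparse pair has $d_F(x,y)\ge1/\sigma$, so its level is at least $5$. Put $k=j-5$. Let $q$ be a point of $2^k\mathbb Z^3$ nearest to $F(x)$. Let $\mathcal C$ be the corresponding component containing $x$, and let $\zeta$ be its vector.

The $d_F$-diameter of $\mathcal C$ is at most $11\cdot2^k<d_F(x,y)$. Hence $y\notin\mathcal C$, and sparseness gives $|\mathcal C|\le(\sigma2^j)^{3/2}$.

Fix all vectors other than $\zeta$. Then $F_{j-1}(y)$ is fixed, and $F_k(x)$ equals $\zeta$ plus a constant. The next four stages apply to $F_k(x)$ maps that differ from the identity by $C\gamma$-Lipschitz maps. The values of $\zeta$ for which $\mathcal E_{xy}$ occurs thus form a set of diameter at most $40$. The conditional probability of $\mathcal E_{xy}$ is at most

$$p_{xy}=C(\gamma2^j)^{-3}.$$

*Dependence.* An event that depends on $\zeta$ has level $j'\ge j-4$ and has an endpoint in $\mathcal C$. A given vertex belongs to at most $(\sigma2^{j'})^{3/2}$ sparse pairs of level $j'$, because the ball defining the sparseness of any one such pair contains all the partners. The sum of the bounds $p_{x'y'}$ over these events is therefore at most

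$$C\sum_{j'\ge j-4}(\sigma2^j)^{3/2}(\sigma2^{j'})^{3/2}(\gamma2^{j'})^{-3}\le C(\sigma/\gamma)^3\le\tfrac14,$$

provided $c_1$ is small. The same estimate gives $p_{xy}\le1/4$.

*Simultaneous avoidance.* It is claimed that, for every set $\mathcal S$ of other events,

$$\mathbb P(\mathcal E_{xy}\mid\text{no event of }\mathcal S)\le2p_{xy}.$$

Use induction on $|\mathcal S|$. Split $\mathcal S$ into the set $\mathcal S_1$ of events that depend on $\zeta$ and the rest, $\mathcal S_2$. Conditional on avoiding $\mathcal S_2$, the event $\mathcal E_{xy}$ has probability at most $p_{xy}$.

If $\mathcal S_1$ is nonempty, the induction hypothesis and a union bound show that, under the same conditioning, all events of $\mathcal S_1$ are avoided with probability at least $1/2$. Dividing proves the claim.

Since $2p_{xy}\le1/2$, all the events are avoided with positive probability. Take $F'=F_K$ for such an outcome. ∎

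## Appendix B: Proof of Lemma 4

Let $x\ne y$ be stable, and put $r=m'(x,y)\ge1$. Let $\rho_0=0$, and let $\rho_{i+1}$ be the least radius in (13) that is at least $\rho_i+r$. Then $\rho_i\le ir(1+1/\Lambda)^i$. Define

$$M_i=|B_m(x,\rho_i)|+|B_m(y,\rho_i)| .$$

If $m(x,y)>2\rho_i$, these two balls are disjoint. Their union lies in both $B_{m'}(x,\rho_{i+1})$ and $B_{m'}(y,\rho_{i+1})$. Stability gives $2M_i\le\frac32M_{i+1}$.

Since $M_0=2$ and $M_i\le2\nu$, growth by the factor $4/3$ cannot continue for $\lceil4\Lambda\rceil$ steps. Hence $m(x,y)\le2\rho_i\le C\Lambda r$ for some $i\le5\Lambda$. ∎
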